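# Spectral Ratio Algorithms for Community Detection in Scale-Free Networks: A Sharp Threshold and Exact Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCORE and its directed version D-SCORE take ratios of singular vectors in order to cancel degree heterogeneity. We determine when they succeed on networks with power-law degrees of exponent $2<\tau<3$, in the regime where the singular vectors are polynomially accurate in $\ell_2$. If the typical degree is of order $d$ and the largest is of order $dH$, the algorithms are consistent if and only if $d/H^{\tau-2}\to\infty$. Below this threshold the ratios do not concentrate. We identify their limit law and, for two communities, give the limiting error in closed form. When $\tau<5/2$ and $d=n^{o(1)}$, the algorithms do no better than ignoring the data. The lower bounds hold for every scale-invariant semialgebraic clustering rule, and also for non-backtracking eigenvectors. The main tool is a formula for individual singular vector entries that does not require a power law.

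## 1. Introduction

The degrees of social, citation and web networks vary over orders of magnitude, and are often modeled by a power law with exponent between 2 and 3. The degree-corrected block model (DCBM) of Karrer and Newman (2011) allows for this by giving every node its own degree parameter. The Directed-DCBM gives every node two, one for sending edges and one for receiving them.

Jin (2015) observed that these parameters only rescale the rows of the population eigenvector matrix, so that entrywise ratios remove them. This is the SCORE algorithm. Ji and Jin (2016) adapted it to directed networks as D-SCORE. Wang, Liang and Ji (2020) bounded the number of nodes that D-SCORE misclusters by $C\,err_n\log^3n$, where $err_n$ is an explicit function of the degree parameters. They also proposed clustering a core of the network first and attaching the other nodes afterwards.

Such bounds give no information on sparse scale-free networks. One might expect this to be a weakness of the analysis, since the singular vectors can still be very accurate there and other methods recover the communities. We show that the algorithms themselves fail, and we compute by how much.

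### 1.1 Contribution

First, we prove a formula for the entries of the leading singular vectors (Theorem 1). Up to a known factor, the entry at a node is the sum of the population vector over a *sphere* around that node. The radius is the number of steps needed to reach the hubs. Classical entrywise theory corresponds to radius zero.

Second, we find the consistency threshold on scale-free networks (Theorem 2). In the notation of Wang, Liang and Ji it is exactly $err_n=o(n)$. With the largest admissible hubs it reads $d\gg n^{1-2/\tau}$, so even a polynomially large minimum degree may not suffice. For $\tau<5/2$ and $d=n^{o(1)}$, the accuracy falls to chance level. Changing the row normalization, replacing $k$-means by another semialgebraic rule, adding the attachment step, or using non-backtracking eigenvectors does not prevent this.

Third, we describe the intermediate range (Theorem 3). The ratios converge to the state of a Markov chain driven by stable random variables. The limiting error is a step function of $\log d/\log H$, which we compute for two communities.

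### 1.2 Related Work

For the stochastic block model, eigenvector entries are close to their population values (Abbe et al., 2020). At bounded degree, non-backtracking and Bethe Hessian methods reach the Kesten–Stigum threshold (Krzakala et al., 2013; Bordenave et al., 2018; Dong and McKenzie, 2026). Gulikers et al. (2017b) extended the non-backtracking result to bounded degree parameters. In our examples the Kesten–Stigum ratio is polynomially large, and the method still fails.

For the DCBM, upper bounds for ratio and row-normalized methods are due to Jin (2015), Lei and Rinaldo (2015), and Jin, Ke and Luo (2022). Gao et al. (2018) found the minimax rates. The closest work is by Ke and Wang (2022), whose first-order variance calculation shows that hubs add noise to every ratio. They prove that degree normalization gives optimal membership estimates, but they do not determine the threshold or the limiting behavior of the unnormalized method. The known mechanism for failure on power-law graphs is localization of eigenvectors on hubs (Chung et al., 2003; Martin et al., 2014; Gulikers et al., 2017a). Our assumptions exclude it.

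For directed models, Rohe et al. (2016) analyzed a regularized Laplacian, and Coste and Stephan (2021) analyzed adjacency eigenvectors. The positive part of our Theorem 2 is close to the bound of Wang, Liang and Ji. It removes their logarithms and a hypothesis that amounts here to $d\gg H\log n$. The converse and the limit laws are the main new results.

Several ingredients come from elsewhere. Sums over spheres appear at bounded degree in Bordenave et al. (2018), and Neumann series for eigenvectors in Erdős et al. (2013). The doubly exponential growth of neighborhoods goes back to Davies (1978) and van der Hofstad et al. (2007). One step of our chain has the generalized arcsine law of Lamperti (1958) and Barlow et al. (1989).

## 2. Network Models

### 2.1 Directed-DCBM and DCBM

There are $n$ nodes with labels $c_i\in\{1,\dots,K\}$, where $K$ is fixed. In the Directed-DCBM the entries of the adjacency matrix $A$ are independent, with
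$$P(A(i,j)=1)=\theta(i)B(c_i,c_j)\delta(j).$$
Here $\theta,\delta$ are positive vectors and $B\in[0,1]^{K\times K}$. In the DCBM, $\delta=\theta$, both $A$ and $B$ are symmetric, and $A$ has zero diagonal.

We treat both models through one undirected graph $G$, with adjacency matrix $M$, vertex weights $\phi$ and vertex classes $g$. For the DCBM, $M=A$, $\phi=\theta$, and we set $Q=B$. For the Directed-DCBM, node $i$ gives a *sender* $i^+$ of weight $\theta(i)$ and a *receiver* $i^-$ of weight $\delta(i)$. There are then $2K$ classes, and
$$M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
In both cases distinct vertices $u,u'$ are joined independently with probability
$$\Omega(u,u')=\phi(u)Q(g(u),g(u'))\phi(u').$$
The same formula defines the diagonal of $\Omega$.

We write all statements for the directed model. For the DCBM, put $i^+=i$, omit the coordinates belonging to $i^-$, and ignore the superscripts $\pm$.

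### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C,c$ for positive constants that may change between lines. Let
$$\lambda=\|\phi\|^2,\qquad \Delta=\max\Big\{1,\ \max_u\sum_{u'}\Omega(u,u')\Big\},\qquad W=M-EM .$$
The matrix $|W|$ holds the absolute values of the entries of $W$.

Let $S_t(v)$ be the set of vertices at distance $t$ from $v$ in $G$, and let $z_t(v)$ be its total weight. Its *composition* $X_t(v)$ is the row vector of the shares of $z_t(v)$ held by the $K$ communities. It lies in the probability simplex $\mathbb S$.

The loss $\mathcal L$ of a clustering is the fraction of misclustered nodes, minimized over permutations of the labels.

### 2.3 Assumptions

Theorem 1 needs only the following condition.

**Assumption 1.** For a fixed $\varepsilon\in(0,1)$, we have $\Delta\le n^{-\varepsilon}\lambda^2$ and $\phi_{\max}^2\le n^{-\varepsilon}\lambda$.

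Thus the signal exceeds the spectral norm of the noise by a power of $n$, and no single vertex carries the signal. The other results concern scale-free networks.

**Assumption 2.** Fix $\tau\in(2,3)$ and put $\alpha=\tau-2$.

(a) We have $K\ge2$. The positive probability vector $p$ and the matrix $B$ are fixed. The matrix $B$ is non-singular with positive entries, and $Bp=B^Tp=\beta\mathbf 1$ for some $\beta$.

(b) We have $\theta(i)=\sqrt{d/n}\,w_i^+$ and $\delta(i)=\sqrt{d/n}\,w_i^-$, where the triples $(c_i,w_i^+,w_i^-)$ are i.i.d. The label has law $p$ and is independent of the weights. Each weight has density $\kappa x^{-\tau}$ on $[1,H]$, and the two weights may be dependent.

(c) We have $d\to\infty$ and $dH^2\le n$. For a fixed $h>0$, we have $H\ge n^h$ and $d\ge n^hH^{2\alpha-1}$.

By (a), the degree of a node says nothing about its label. The condition $dH^2\le n$ keeps the edge probabilities at most one. The last condition in (c) is what Assumption 1 requires. For $\tau<5/2$ it follows from $H\ge n^h$ after decreasing $h$. In this model $err_n/n\asymp H^\alpha/d$.

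## 3. Algorithms

An *embedding* is a matrix $\Xi=[\xi_1,\dots,\xi_K]$ of unit vectors with associated values $|\mu_1|\ge\dots\ge|\mu_K|$. We write $\Xi(v)$ for its row at $v$, and $\Lambda=\operatorname{diag}(\mu_k)$. Our results cover three embeddings.

1. In the Directed-DCBM, $\mu_k$ is the $k$th singular value of $A$. The vector $\xi_k$ stacks the left and right singular vectors, divided by $\sqrt2$.
2. In the DCBM, $(\mu_k,\xi_k)$ are the $K$ eigenpairs of $A$ of largest modulus.
3. In the DCBM, $\mu_k$ are the $K$ roots of $\det(\mu^2I-\mu A+D-I)$ of largest modulus, where $D$ is the diagonal matrix of degrees. The $\xi_k$ are the null vectors, chosen orthonormal at a multiple root. This is the non-backtracking embedding of Krzakala et al. (2013).

**D-SCORE** (SCORE in the DCBM) forms the ratios $\xi_k(v)/\xi_1(v)$ for $k\ge2$ and clips them at $\pm\log n$. It concatenates the vectors of $i^+$ and $i^-$ and applies $k$-means.

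**D-SCORE$_q$**, for an integer $q\ge1$, uses $\Xi(v)/\|\Xi(v)\|_q$ in place of the ratios.

**Intersection-with-attachment** is defined for the directed model. It runs either algorithm on the nodes lying in the largest components of both $AA^T$ and $A^TA$. Each other node takes the most common label among its neighbors.

Our lower bounds apply to a larger class, modeled on the scaling-invariant maps of Jin (2015).

**Definition 1.** A *ratio rule* outputs $\hat c_i=f(\Xi(i^+),\Xi(i^-);\vartheta)$. Here $f$ is a fixed semialgebraic map, unchanged when either row is multiplied by a positive number. The parameter $\vartheta$ has fixed dimension and may depend arbitrarily on the network and on the true labels.

D-SCORE and D-SCORE$_q$ are ratio rules, with $\vartheta$ holding the clipping level and the centers. They remain so if $k$-means is replaced by $k$-medoids or by a Gaussian mixture classifier.

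## 4. Main Results

We first express a row of $\Xi$ through the composition of a sphere (Theorem 1 and Proposition 1). We then find the limit of this composition (Proposition 2) and show that it bounds the performance of every ratio rule (Proposition 3). Theorems 2 and 3 follow. All proofs are in the appendices.

### 4.1 Entries of the Singular Vectors

Fix $c_0>0$. Call $(\mu,\xi)$ a *leading pair* if $\mu$ is real, $|\mu|\ge c_0\lambda$, $\|\xi\|=1$, and
$$M\xi=(\mu I+\Gamma)\xi$$
for a diagonal matrix $\Gamma$ with $\|\Gamma\|\le n^{-\varepsilon/3}\lambda$. The matrix $\Gamma$ may depend on $G$. The population version of $\xi$ is $\xi^*=\Omega\xi/\mu$. On each class it is a multiple of $\phi$, and $|\xi^*|\le\phi/(c_0\|\phi\|)$ entrywise.

**Theorem 1 (Sphere formula).** *Let Assumption 1 hold. Fix $0<\eta\le\varepsilon/10$ and let $n^\eta\phi_{\max}/\lambda\le z_*\le n^{2\eta}\phi_{\max}/\lambda$. For a vertex $v$, put*
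$$\ell=\ell(v)=\min\{t\ge0:\ z_t(v)\ge z_*\}.$$
*With probability $1-O(n^{-\eta/2})$, uniformly in $v$, either $\ell>\log n$ or every leading pair satisfies*
$$\Big|\mu^{\ell}\xi(v)-\sum_{u\in S_\ell(v)}\xi^*(u)\Big|\le Cn^{-\eta/4}\,\frac{z_\ell(v)}{\|\phi\|}.\tag{4.1}$$

The error is measured relative to the weight of the sphere. The formula therefore remains informative when $\xi(v)$ is smaller than every power of $n$.

### 4.2 Performance on Scale-Free Networks

From now on Assumption 2 holds, and $\Xi$ is any of the three embeddings. Let $\Pi=\operatorname{diag}(p)$, and define the stochastic matrices $P^+=B\Pi/\beta$ and $P^-=B^T\Pi/\beta$. Define $K\times K$ matrices $b^\pm$ by
$$\xi_k^*(i^\pm)=\phi(i^\pm)\,b^\pm(c_i,k)/\|\phi\|.$$

**Proposition 1.** *The following hold with probability $1-O(n^{-c})$. Assumption 1 is satisfied with $\varepsilon=h(1-\alpha)/2$, and $\phi_{\max}/\lambda\asymp\sqrt{d/n}\,H^\alpha/d$. For a small enough $c_0$, each $(\mu_k,\xi_k)$ is a leading pair with $\|\xi_k-\xi_k^*\|=O(n^{-c})$. For a suitable sign of $\xi_1$,*
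$$(b^\pm)^T\Pi b^\pm=I+o(1),\qquad b^\pm(\cdot,1)=\mathbf 1+o(1),\qquad \mu_1P^\pm b^\mp=b^\pm\Lambda+o(\lambda).\tag{4.2}$$

We take $\eta\le h\alpha(1-\alpha)/20$ and $z_*=\sqrt{d/n}\,n^{3\eta/2}H^\alpha/d$. Then (4.1) becomes
$$\Xi(v)=\frac{z_\ell(v)}{\|\phi\|}\big(X_\ell(v)+o(1)\big)\,b^\pm\Lambda^{-\ell},\tag{4.3}$$
where the sign is that of the vertices in $S_\ell(v)$. A ratio rule thus sees, up to small errors, only
$$\mathcal X_i=\big(\ell(i^+),\ \ell(i^-),\ X_{\ell(i^+)}(i^+),\ X_{\ell(i^-)}(i^-)\big).$$

To describe the limit of $\mathcal X_i$, let $\zeta_{t,l}$ be i.i.d. positive stable variables with $Ee^{-s\zeta}=e^{-s^\alpha}$. Given a label $k$, let $Y_0$ be the $k$th standard basis vector and put
$$Y_{t+1}(l)=\frac{[(Y_tP_t)(l)]^{1/\alpha}\,\zeta_{t,l}}{\sum_{l'}[(Y_tP_t)(l')]^{1/\alpha}\,\zeta_{t,l'}}.\tag{4.4}$$
The chain $Y^+$ uses $(P_t)=(P^+,P^-,P^+,\dots)$, and the chain $Y^-$ uses $(P^-,P^+,P^-,\dots)$. They are independent given $k$.

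For $\gamma>0$ put $s_t=\gamma(1+\alpha^{-1}+\dots+\alpha^{-t})$. We say that the model has *depth* $m\ge1$ if
$$\log d/\log H\to\gamma\qquad\text{and}\qquad s_{m-1}<\alpha<s_m .$$

**Proposition 2.** *Suppose $d=O(H^\alpha)$. Every subsequence has a further subsequence along which, for a suitable $\eta$ and integers $m_n=O(\log\log n)$, the following holds. Given $c_i=k$, the vector $\mathcal X_i-(m_n,m_n,0,0)$ converges to an absolutely continuous law $\nu_k$ on $\{0,1,2\}^2\times\mathbb S^2$. Moreover:*

1. *The laws $\nu_1,\dots,\nu_K$ are mutually absolutely continuous.*
2. *If $d=n^{o(1)}$, they are equal.*
3. *At depth $m$, we have $m_n=m$, and $\nu_k$ is the law of $(0,0,Y_m^+,Y_m^-)$.*

**Proposition 3.** *Along such a subsequence, every ratio rule satisfies*
$$\mathcal L\ge 1-\int\max_k\,(p_k\,d\nu_k)-o_P(1).$$

**Theorem 2 (Sharp threshold).** *Let Assumption 2 hold.*

1. *If $d/H^{\tau-2}\to\infty$, then $\mathcal L\to0$ in probability for D-SCORE and D-SCORE$_q$.*
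2. *If $d=O(H^{\tau-2})$, then $\liminf E\mathcal L>0$ for every ratio rule.*
3. *If $d=n^{o(1)}$, then $\mathcal L\ge1-\max_kp_k-o_P(1)$ for every ratio rule.*

*All three conclusions also hold for intersection-with-attachment.*

Part 2 covers a non-empty range for every $\tau\in(2,3)$, and part 3 for every $\tau\in(2,5/2)$. The loss in part 3 is that of putting all nodes in one community. In contrast, a degree-normalized spectral method is consistent whenever $d\gg\log n$ (Gulikers et al., 2017a, Theorem 3.1).

**Theorem 3 (Limit law and exact error).** *Let Assumption 2 hold with depth $m$, and let $c$ have law $p$. Write $[x]=x/\sum_lx(l)$.*

1. *For some random invertible matrices $J^\pm$, the empirical law of $\big(c_i,[\Xi(i^+)J^+],[\Xi(i^-)J^-]\big)$ converges weakly, in probability, to the law of $(c,Y_m^+,Y_m^-)$.*
2. *Let $e_m^*>0$ be the Bayes error for predicting $c$ from $(Y_m^+,Y_m^-)$. Every ratio rule has $\mathcal L\ge e_m^*-o_P(1)$, and no larger constant has this property.*
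3. *Let $K=2$, $p=(\frac12,\frac12)$ and $B=\begin{pmatrix}b_1&b_2\\b_2&b_1\end{pmatrix}$ with $b_1>b_2$. Put $\rho=\frac{b_1-b_2}{b_1+b_2}$ and $\Psi(x)=\arctan(\rho\tan\alpha x)$. The loss of clustering by the sign of $\xi_2(i^+)$ converges in probability to*
$$e_m=\frac12-\frac{\Psi^{\circ m}(\pi/2)}{\pi\alpha^m},\tag{4.5}$$
*where $\Psi^{\circ m}$ is the $m$th iterate. In the DCBM, $e_m^*=e_m$. In the Directed-DCBM, $2e_m^2\le e_m^*\le e_m$.*

The reason for these results is that, until the hubs are reached, a few vertices hold most of the weight of each sphere. The composition of a sphere therefore does not average out, however many vertices it contains. Each step weakens the signal of the starting label by a constant factor and adds noise of constant size.

## 5. A Numerical Example

Take $b_1=1$ and $b_2=0.4$, a matrix used in the simulations of Wang, Liang and Ji. Let $\tau=5/2$, $H=\sqrt{n/d}$ and $d=n^x$. The table evaluates the limits above and is not a simulation.

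| Range of $x$ | Depth | Limiting loss of the sign rule |
|---|---|---|
| $(1/5,\,1)$ | above the threshold | 0 |
| $(1/13,\,1/5)$ | 1 | 0.242 |
| $(1/29,\,1/13)$ | 2 | 0.388 |
| $(1/61,\,1/29)$ | 3 | 0.452 |

In the undirected model with degrees of order at least $n^{1/6}$, for example, SCORE asymptotically misclusters at least 24% of the nodes. The depth is at most of order $\log\log n$, so the approach to chance level is slow. The results are therefore compatible with the good performance reported on small data sets.

## 6. Conclusion

On scale-free networks, ratios of singular vectors remove the effect of degree heterogeneity exactly when $d\gg H^{\tau-2}$. Below this threshold their behavior is governed by the chain (4.4), even though the vectors are accurate in $\ell_2$. We have not treated bounded $d$, or the range $d\le n^{o(1)}H^{2\tau-5}$, where localization on hubs sets in.

# Appendices

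## A. Proof of Theorem 1

Let $D_{\max}$ be the largest degree of $G$. The scalar and matrix Bernstein inequalities (Tropp, 2015) give $D_{\max}\le C\Delta\log n$ and $\|W\|\le C\sqrt\Delta\log n$ with probability $1-O(n^{-4})$. Also $0\le EM\le\Omega\le\phi\phi^T$ and $|W|\le M+EM$ entrywise. Hence, with the same probability,
$$D_{\max}\le n^{-\varepsilon/2}\lambda^2,\qquad\|W\|\le n^{-\varepsilon/3}\lambda,\qquad\big\||W|\big\|\le3\lambda.\tag{A.1}$$
Note that $\lambda\ge n^{\varepsilon/2}$. We may assume $\lambda=O(n)$, since otherwise there is no leading pair.

### A.1 Sums over Walks

**Lemma A.1.** *Fix $t\ge1$. Let $S$ be a fixed set of total weight $z$, and let $f$ be a fixed vector with $|f|\le\phi$. Then*
$$E\,|W|^t(u,u')\le C\phi(u)\phi(u')\lambda^{t-1}\qquad(u\ne u'),\tag{A.2}$$
$$E(\mathbf 1_S^TW^tf)^2\le C\lambda^{2t}\big(z\phi_{\max}/\lambda+n^{-\varepsilon/2}z^2\big).\tag{A.3}$$
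*The same bounds hold for every fixed principal submatrix of $W$.*

*Proof.* Expand into walks and group them by their pattern of coincident vertices. The number of patterns depends only on $t$.

For (A.2), each distinct edge contributes at most twice its entry of $\Omega$. In the graph traced by the walk, repeatedly delete leaves other than $u,u'$. Summing over a deleted leaf gives a factor at most $\Delta\le\lambda^2$, and the walk crosses its edge at least twice.

Suppose $e$ edges remain, and bound $\Omega$ by $\phi\phi^T$ on them. A remaining vertex other than $u,u'$ has degree $j\ge2$ and contributes $\sum_x\phi(x)^j\le\lambda^{j/2}$. If $u$ has degree $j$, it contributes $\phi(u)^j\le\phi(u)\lambda^{(j-1)/2}$, and likewise for $u'$. These factors multiply to $\phi(u)\phi(u')\lambda^{e-1}$. At most $(t-e)/2$ edges were deleted, which gives (A.2).

For (A.3), take two walks starting in $S$. Let $u$ be the start of the first, and let $x,x'$ be the two endpoints. The expectation vanishes unless every edge is used at least twice. There are then at most $t$ distinct edges, each contributing at most its entry of $\Omega$. Keep a spanning forest and bound the other edges by one. A tree path of length $r\ge0$ from $S$ to an endpoint, with the factor $\phi$ at that endpoint, sums to at most $z\lambda^r$. Each tree edge off the path gives a factor at most $\Delta$. There are three cases.

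- If the walks are vertex-disjoint, each has at most $t/2$ edges. The total is at most $z^2\max(\lambda,\Delta)^t$.
- If they meet and $x=x'=u$, the total is at most $\sum_{u\in S}\phi(u)^2\Delta^t\le z^2\Delta^t$.
- Otherwise, use the path from $u$ to an endpoint different from $u$, so that $r\ge1$. Bound the weight of the other endpoint by $\phi_{\max}$. The total is at most $z\phi_{\max}\lambda^r\Delta^{t-r}\le z\phi_{\max}\lambda^{2t-1}$.

Since $\max(\lambda,\Delta)\le n^{-\varepsilon/2}\lambda^2$, (A.3) follows. ∎

### A.2 Proof of the Sphere Formula

**Step 1: exploration.** Reveal the edges incident to $S_0(v),S_1(v),\dots$ in turn. Stop at the first sphere of weight at least $z_*$, without revealing its further edges, or after $\log n$ steps.

Each expanded sphere has weight below $z_*$. Given the past, the probability that it contains an edge, or that a new vertex has two neighbors in it, is at most $z_*^2(1+\lambda)\le2n^{4\eta-\varepsilon}$. The next sphere has expected weight at most $z_*\lambda\le n^{2\eta}\phi_{\max}$.

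Suppose $\ell\le\log n$. Put $S=S_\ell(v)$, $z=z_\ell(v)$ and $\mathcal I=\bigcup_{t<\ell}S_t(v)$, and let $R$ be the complement of $\mathcal I$. Outside an event of probability $O(n^{-\eta}\log n)$, the edges meeting $\mathcal I$ form a tree and $z\le n^{3\eta}\phi_{\max}$.

The edges inside $R$ have not been revealed. Let $W'$ be the restriction of $W$ to $R$, and let $\phi_k$ be the restriction of $\phi$ to class $k$ in $R$. Put $T=\lceil12/\varepsilon\rceil$. Apply Lemma A.1 conditionally on the exploration, with Markov's inequality, and bound the diagonal entries of $|W'|^t$ by (A.1). Outside an event of probability $O(n^{-\eta/2})$, for all $1\le t<T$ and all $k$,
$$\mathbf 1_S^T|W'|^t\phi\le Cn^\eta z\lambda^t,\qquad|\mathbf 1_S^TW'^t\phi_k|\le n^{-\eta/4}z\lambda^t,\qquad\max_{u'\in S}\sum_{u\in S}|W'|^t(u,u')\le C\lambda^t.\tag{A.4}$$
The second bound uses $z\ge n^\eta\phi_{\max}/\lambda$. The third uses $n^\eta z^2/\lambda\le n^{7\eta-\varepsilon}\le1$. The rest of the proof is deterministic.

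**Step 2: the equations on the tree.** Fix a leading pair and let $N_t=\sum_{u\in S_t(v)}|\xi(u)|$. For $u\in\mathcal I$, define from the leaves upwards
$$\omega_u=\Big(\mu+\Gamma(u,u)-\sum_{u'\in\mathcal I\text{ child of }u}\omega_{u'}\Big)^{-1}.$$
By (A.1) and induction, $\mu\omega_u=1+O(n^{-\varepsilon/3})$ uniformly in $u$.

Eliminating the equations on $\mathcal I$ from the leaves upwards expresses $\xi(v)$ as a linear combination of the values $\xi(x)$, $x\in S$. The coefficient of $\xi(x)$ is the product of $\omega_u$ over the $\ell$ ancestors of $x$. Hence
$$\mu^\ell\xi(v)=\sum_{x\in S}\xi(x)+O(n^{-\varepsilon/3}\log n)\,N_\ell.\tag{A.5}$$

The same equations give $\frac12|\mu|N_t\le D_{\max}N_{t-1}+N_{t+1}$ for $t<\ell$, where $N_{-1}=0$. By induction, $N_t\le4N_{t+1}/|\mu|$. For $x\in S$ let $s(x)$ be the value of $\xi$ at the parent of $x$. Set $s=0$ elsewhere, and everywhere if $\ell=0$. Then
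$$\|s\|_1/|\mu|\le D_{\max}N_{\ell-1}/|\mu|\le Cn^{-\varepsilon/2}N_\ell.\tag{A.6}$$

**Step 3: the equations on $R$.** Let $y=\Omega_{RR}\xi_R/\mu$. It is a linear combination of the vectors $\phi_k/\|\phi\|$ with bounded coefficients. For $x\in R$,
$$|y(x)-\xi^*(x)|\le\phi(x)z_*\log n/|\mu|\le Cn^{-\eta}\phi(x)/\|\phi\|.\tag{A.7}$$
Let $F=\mu(\mu I+\Gamma+\operatorname{diag}\Omega)^{-1}$, restricted to $R$. This is a diagonal matrix with entries $1+O(n^{-\varepsilon/3})$. The equations on $R$ read $\xi_R=F(W'\xi_R/\mu+y+s/\mu)$, so
$$\xi_R=\sum_{t<T}(FW'/\mu)^tF(y+s/\mu)+(FW'/\mu)^T\xi_R .$$
We bound the terms in the $\ell_1$ norm on $S$. Write $\sigma=z/\|\phi\|$, and note that $\sigma\ge\phi_{\max}/(\lambda\|\phi\|)\ge cn^{-3/2}$.

- The last term is $O(n^{-7/2})=O(\sigma/n)$, by (A.1).
- The terms containing $s$ total $O(n^{-\varepsilon/2}N_\ell)$, by (A.6) and the third bound in (A.4).
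- The terms containing $y$ are entrywise at most $C|W'|^t\phi/(\lambda^t\|\phi\|)$, so they total $O(n^\eta\sigma)$. Replacing $F$ by $I$ changes them by $O(n^{\eta-\varepsilon/3}\sigma)$.

It follows that $N_\ell\le Cn^\eta\sigma+Cn^{-\varepsilon/2}N_\ell$, and hence $N_\ell\le Cn^\eta\sigma$.

Now sum the expansion over $S$, with $F$ replaced by $I$ in the terms containing $y$. By the second bound in (A.4), those with $t\ge1$ contribute $O(n^{-\eta/4}\sigma)$. Therefore
$$\sum_{x\in S}\xi(x)=\sum_{x\in S}y(x)+O(n^{-\eta/4}\sigma).$$
Together with (A.5) and (A.7), this proves (4.1). ∎

## B. Proofs of the Propositions

### B.1 Proof of Proposition 1

A weight $w$ satisfies $Ew\asymp1$, $Ew^2\asymp H^{1-\alpha}$ and $Ew^4\le H^2Ew^2$. Chebyshev's inequality gives, with probability $1-O(n^{-c})$,
$$\sum_iw_i^\pm=O(n),\qquad\sum_{i:c_i=k}(w_i^\pm)^2=(1+o(1))\,np_kEw^2 .$$
With the same probability some weight exceeds $H/2$, because $nH^{-1-\alpha}\ge n^{(1-\alpha)/2}$. Thus $\lambda\asymp dH^{1-\alpha}$, $\Delta\le CdH$ and $\phi_{\max}\asymp H\sqrt{d/n}\le1$. Assumption 1 follows, and so does (A.1).

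The non-zero singular values of the matrix $(\theta(i)B(c_i,c_j)\delta(j))$ are those of
$$dEw^2\,\big(\Pi^{1/2}B\Pi^{1/2}+o(1)\big).$$
In the DCBM the same is true of the eigenvalues. All $K$ of them have order $\lambda$. By the Perron–Frobenius theorem, the largest is $(\beta+o(1))dEw^2$ and is separated from the others by a gap of order $\lambda$. The corresponding eigenvector of $\Omega$ is $\phi/\|\phi\|+o(1)$. Weyl's inequality now shows that the first two embeddings consist of leading pairs, with $\Gamma=0$.

Consider the third embedding. A non-real root with unit null vector $\xi$ solves the real quadratic $\mu^2-\mu\,\bar\xi^TA\xi+\bar\xi^T(D-I)\xi=0$. Hence $|\mu|^2\le D_{\max}=o(\lambda^2)$. For real $|\mu|\ge c_0\lambda$, the matrix $\mu I+(D-I)/\mu-A$ has positive definite derivative in $\mu$ and is within $o(\lambda)$ of $\mu I-\Omega$. For small $c_0$ there are thus exactly $K$ roots in this range, with multiplicity equal to nullity. They are within $o(\lambda)$ of the non-zero eigenvalues of $\Omega$, and they give leading pairs with $\Gamma=(D-I)/\mu$. For distinct roots, subtracting the two equations gives
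$$\xi^T\xi'=\xi^T(D-I)\xi'/(\mu\mu')=o(1).$$

In all three cases $\|\xi_k-\xi_k^*\|\le(\|M-\Omega\|+\|\Gamma\|)/|\mu_k|=O(n^{-c})$. The exact or approximate orthogonality of the columns on each side gives the first relation in (4.2). The spectral gap and $\|(\Omega-\mu_1I)\xi_1\|=o(\lambda)$ give the second. The third restates $\|\Omega\xi_k^*-\mu_k\xi_k^*\|=o(\lambda)$. ∎

### B.2 Proof of Proposition 2

In this subsection, weights are measured in units of $\sqrt{d/n}$. Thus $dz_*=n^{3\eta/2}H^\alpha$.

Define a Markov chain $(z_t,X_t)$, started from the weight and label of a vertex. Put $a_t=\beta\kappa dz_t$. Generation $t+1$ is a Poisson process of weights on $[1,H]$ with intensity $a_tx^{-1-\alpha}dx$, whose points receive i.i.d. labels with law $X_tP_t$. Here $P_t$ alternates as in (4.4). The total weight of this generation is $z_{t+1}$, and its composition is $X_{t+1}$. An empty generation ends the process. Let $\ell$ be the first time at which $z_t\ge z_*$.

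**Lemma B.1.** *Fix $r$ nodes. Up to the times $\min(\ell,\log n)$, the sphere weights and compositions of their $2r$ vertices can be coupled with $2r$ such chains, so that they agree with probability $1-O(n^{-c})$. The chains are independent given the $r$ triples.*

*Proof.* Explore from the $2r$ vertices in turn, one sphere at a time. Call a node *used* if it is one of the $r$ nodes or if one of its vertices has been found. Reveal a triple only when its node becomes used.

The expanded vertices have total weight at most $y=2rz_*(1+\log n)$. Put $\bar w=w^++w^-$ and
$$\epsilon_n=(dy)^2E\bar w^2/n\le Cn^{3\eta-1}H^{1+\alpha}\log^2n=O(n^{-c}).$$
Given the past, the unused triples are i.i.d., conditioned on having no edge to an expanded vertex. Their density with respect to the original law lies between $1-dy\bar w/n$ and $1+Cdy/n$. The sum $U$ of $\bar w$ over used nodes therefore satisfies $EU\le Cdy\,E\bar w^2$. At most $U$ nodes are used.

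Consider one expansion. It finds a new edge to a used node with probability at most $dyU/n$. For an unused triple, let $q_0\le dy\bar w/n$ be its expected number of edges to the sphere. It joins the next sphere with probability between $q_0-q_0^2$ and $q_0$.

The newly found nodes thus form a sum of independent point processes. Each has at most one point, and is non-empty with probability at most $Cdy/n$. This sum is within $C(dy)^2/n$ in total variation of the Poisson process with the same mean measure. That measure differs in total mass by at most $C(dyU/n+\epsilon_n)$ from $nq_0$ times the law of a triple. The latter measure, projected to the label and the relevant weight, is the intensity defining the chain.

Each expansion therefore costs $O(\epsilon_n)$ in expectation, and there are $O(\log n)$ expansions. ∎

**Lemma B.2.** *Condition on states with $a_t\to\infty$, $a_t/H^\alpha\to u\in[0,\infty]$ and $X_t\to x$, and let $P_t=P$.*

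1. *If $u<\infty$, then $(a_t^{-1/\alpha}z_{t+1},X_{t+1})$ has a limit law on $(0,\infty)\times\mathbb S$. The limit law of $X_{t+1}$ is equivalent to Lebesgue measure on $\mathbb S$. For $u=0$ it is given by (4.4).*
2. *If $u=\infty$, then $X_{t+1}\to xP$ in probability.*

*Proof.* Divide the weights by $a_t^{1/\alpha}$. The points with label $l$ then form a Poisson process with intensity $(X_tP)(l)\,s^{-1-\alpha}ds$ on $[a_t^{-1/\alpha},Ha_t^{-1/\alpha}]$, independently over $l$. For $u<\infty$, their sum converges to the sum of the points of the limiting process on $(0,u^{-1/\alpha})$.

For $u=0$ this sum is a constant multiple of $[(xP)(l)]^{1/\alpha}\zeta$, which has a positive density on $(0,\infty)$. For $0<u<\infty$ it is the same variable conditioned on there being no point above $u^{-1/\alpha}$. It then has a density, which is positive on $(0,u^{-1/\alpha})$. Normalizing the $K$ sums proves part 1.

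For $u=\infty$, the variance of each sum divided by its squared mean is $O(H^\alpha/a_t)\to0$. ∎

Since the lemma holds along every convergent sequence of states, it also applies to random states that converge in law. We need one more fact:
$$a_t\ge n^{-\eta}H^\alpha\quad\Longrightarrow\quad P(z_{t+1}<z_*\mid z_t)\le e^{-cn^\eta}.\tag{B.1}$$
Indeed, the expected number of points above $n^{-2\eta/\alpha}H$ is then at least $cn^\eta$. By the choice of $\eta$, any such point exceeds $z_*$.

By Lemma B.1 it suffices to prove Proposition 2 for the chains. Pass to a subsequence with $\log d/\log H\to\gamma\in[0,\alpha]$, and put $\bar a_t=d^{1+\alpha^{-1}+\dots+\alpha^{-t}}$.

**The case $\gamma>0$.** Let $m=\min\{t:s_t\ge\alpha\}$. Apply Lemma B.2 repeatedly with $u=0$. For $t\le m$, the ratios $a_t/\bar a_t$ have limits in $(0,\infty)$, jointly with $X_t\Rightarrow Y_t$.

Suppose $s_m>\alpha$. Then $m\ge1$, and for small $\eta$ we have $\ell=m$ with probability tending to one. Hence $\nu_k$ is the law in part 3. For every $k$ it is equivalent to Lebesgue measure on $\{(0,0)\}\times\mathbb S^2$.

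Suppose $s_m=\alpha$. By (B.1), $\ell=m+1$ with probability tending to one. Pass to a subsequence with $\bar a_m/H^\alpha\to u_0\in[0,\infty]$. If $u_0<\infty$, Lemma B.2 shows that the two compositions again have a limit law equivalent to Lebesgue measure on $\mathbb S^2$. If $u_0=\infty$, then $m\ge1$, because $\bar a_0=d=O(H^\alpha)$. Each composition then converges to $Y_mP_m$. Their joint law is equivalent to Lebesgue measure on a product of two simplices that does not depend on $k$.

**The case $\gamma=0$.** We first locate $\ell$. For $1\le a_t\le H^\alpha/2$ and $y\ge1$,
$$P(z_{t+1}>ya_t^{1/\alpha}\mid z_t)\le Cy^{-\alpha},\qquad P(z_{t+1}<a_t^{1/\alpha}/y\mid z_t)\le e^{-c\min(y^\alpha,a_t)}.$$
The first bound follows by domination by a stable variable. The second bounds the probability that no point exceeds $\max(1,a_t^{1/\alpha}/y)$.

Let $t_*$ be the first time at which $a_t\ge n^{-\eta}H^\alpha$. Use these bounds at step $t$ with $y=\exp((t+1)\sqrt{\log d})$. With probability tending to one,
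$$|\log a_t-\log\bar a_t|\le C\alpha^{-t}\sqrt{\log d}\qquad\text{for all }t\le t_*.\tag{B.2}$$
To see this, note that a successful step divides the previous discrepancy by $\alpha$ and adds at most $(t+1)\sqrt{\log d}+C$. While (B.2) holds, $a_t\ge d^{\alpha^{-t}/2}$. The failure probabilities therefore sum to $o(1)$.

By (B.2), $\log a_t=(1+o(1))\log\bar a_t$ uniformly for $t\le t_*$. Let $m_n$ be the first $t$ with $\log\bar a_t\ge\sqrt\alpha\,\log(n^{-\eta}H^\alpha)$. Then $m_n\to\infty$ and $m_n=O(\log\log n)$. Since $\log\bar a_{t+1}\ge\alpha^{-1}\log\bar a_t$, we get $t_*\in\{m_n,m_n+1\}$. By (B.1), $\ell-m_n\in\{0,1,2\}$ with probability tending to one.

Next we prove absolute continuity. Pass to a subsequence on which $m_n$ has fixed parity. Arrange also that, for each starting label, the variables $\ell-m_n$ and $(X_t,a_t/H^\alpha)_{m_n-1\le t\le m_n+2}$ of both chains converge jointly. Here $a_t/H^\alpha$ takes values in the compact space $[0,\infty]$.

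At time $m_n-1$ we have $u=0$, so the pair $(X^+_{m_n},X^-_{m_n})$ has an absolutely continuous limit. In the limit, each later step of either chain draws the new composition from a density or applies an invertible linear map. All nine pairs $(X^+_{m_n+j},X^-_{m_n+j'})$ with $0\le j,j'\le2$ therefore have absolutely continuous limits. Hence $\nu_k$ is absolutely continuous.

Finally, the weights, and hence $\ell$, do not depend on the labels. Run two copies with the same weights from labels $k$ and $k'$, and couple the labels of each point maximally. The positive matrices $P^\pm$ contract total variation by a factor $\varrho<1$. Consequently
$$E\big[\|X_t-X_t'\|_1\mid\text{weights}\big]\le2\varrho^t .$$
Since $\ell\to\infty$ in probability, $\nu_k=\nu_{k'}$. ∎

### B.3 Proof of Proposition 3

Fix a ratio rule $f$. Let $\mathcal F$ be the family of maps
$$(j,j',x,x')\mapsto\chi\big(f(xJ_j,\,x'J'_{j'};\vartheta)\big).$$
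Here $j,j'\in\{0,1,2\}$, and the vectors $x,x'$ have coordinate sum one. The family ranges over all $\vartheta$, all matrices $J_j,J'_{j'}$, and all label permutations $\chi$. For $r$ labeled points, let $\Phi_r$ be the largest fraction that a member of $\mathcal F$ classifies correctly.

We use two standard facts. By the Tarski–Seidenberg theorem, the level sets of $\Phi_r$ are semialgebraic, so $\Phi_r$ is continuous outside a Lebesgue null set. Also, a semialgebraic family has finite VC dimension (Stengle and Yukich, 1989). Take $r$ i.i.d. points whose labels have law $p$ and whose conditional laws are $\nu_k$. The uniform law of large numbers gives
$$\Phi_r\le\int\max_k\,(p_k\,d\nu_k)+o_P(1)\qquad(r\to\infty).\tag{B.3}$$

Now fix $r$ and sample $r$ nodes uniformly at random. By (4.3) and scale invariance, with probability tending to one, the optimally permuted output on these nodes equals one member of $\mathcal F$ evaluated at the points $\mathcal X_i-(m_n,m_n,0,0)+o(1)$. The matrices of this member are the $b^\pm\Lambda^{-m_n-j}$, which are common to all nodes. The accuracy on the sample is therefore at most the value of $\Phi_r$ at these points.

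By Lemma B.1 and Proposition 2, the points converge jointly to an i.i.d. sample. Since the $\nu_k$ are absolutely continuous, $\Phi_r$ converges in law as well. Given the network, the accuracy on the sample has mean $1-\mathcal L$ and variance at most $1/r$. Let $n\to\infty$ and then $r\to\infty$, and apply (B.3). ∎

## C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

For part 2, take a subsequence attaining $\liminf E\mathcal L$ and apply Propositions 2 and 3. Mutually absolutely continuous laws have a positive Bayes error. For part 3, the $\nu_k$ coincide along every such subsequence, so the Bayes error is $1-\max_kp_k$.

For part 1, Lemma B.1 and (B.1) show that $\ell(v)\le1$ with probability $1-O(n^{-c})$. With the same probability, (4.2) and (4.3) bound the ratios at $v$ by a constant.

If $\ell(i^\pm)=0$, then $\Xi(i^\pm)$ is a positive multiple of $b^\pm(c_i,\cdot)+o(1)$. If $\ell(i^\pm)=1$, Lemma B.2 gives $X_1=P^\pm(c_i,\cdot)+o_P(1)$. The last relation in (4.2) then gives the same conclusion with error $o_P(1)$.

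Let $\hat R$ be the matrix passed to $k$-means, and let $R^*$ be formed in the same way from the rows $b^\pm(c_i,\cdot)$. Because of clipping, the exceptional vertices contribute $O_P(n^{1-c}\log^2n)$ to $\|\hat R-R^*\|_F^2$. Hence $\|\hat R-R^*\|_F^2=o_P(n)$.

The $k$-means solution is within $2\|\hat R-R^*\|_F$ of $R^*$. By (4.2), $R^*$ has $K$ distinct rows at distances bounded below, and each occurs order $n$ times. Thus each of these rows has its own center at distance $o_P(1)$, and only $o_P(n)$ nodes are assigned to a wrong center.

It remains to treat attachment. Along subsequences, one of the cases above applies, so $\ell(v)\le\log n$ with probability tending to one. By (4.2) and (4.3), $\xi_1$ is non-zero at all but $o_P(n)$ vertices. As $\mu_1$ is simple, $\xi_1$ is supported on one component of $G$. The senders and receivers of this component form components of $AA^T$ and $A^TA$, respectively. So only $o_P(n)$ nodes are attached. On the other nodes the algorithm is a ratio rule, and the $k$-means argument above is unchanged. ∎

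### C.2 Proof of Theorem 3

At depth $m$ we have $\ell=m$ with probability tending to one. Let $J^\pm$ be the inverse of the matrix that multiplies $X_m(i^\pm)$ in (4.3). Then $[\Xi(i^\pm)J^\pm]=X_m(i^\pm)+o_P(1)$. Proposition 2 gives the limit law for one node, and Lemma B.1 shows that two nodes are asymptotically independent. This proves part 1.

The bound in part 2 is Proposition 3. For sharpness, approximate the Bayes partition of $\mathbb S^2$ by finite unions of boxes, include $J^\pm$ in $\vartheta$, and apply part 1.

For part 3, (4.2) shows that the second column of $b^\pm$ is $(1,-1)^T+o(1)$ up to sign. Put $y_t=Y_t(1)-Y_t(2)$, with $y_0=1$. By (4.3) and the argument for part 1, the loss converges to $P(y_m<0)$.

Given $y_t$, put $q_\pm=(1\pm\rho y_t)/2$. Then $y_{t+1}=(V_+-V_-)/(V_++V_-)$, where $V_\pm=q_\pm^{1/\alpha}\zeta_\pm$ for independent stable variables $\zeta_\pm$. For $0<x<\pi/2$ let $Z=V_+e^{\mathrm ix}+V_-e^{-\mathrm ix}$. Then
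$$\arctan(y_{t+1}\tan x)=\arg Z=-\int_0^\infty\operatorname{Im}e^{-sZ}\,\frac{ds}s,$$
$$E[e^{-sZ}\mid y_t]=\exp\big(-s^\alpha(q_+e^{\mathrm i\alpha x}+q_-e^{-\mathrm i\alpha x})\big).$$
The integral of the absolute value of the integrand is at most $\tan x$, so Fubini's theorem applies. Changing the variable to $s^\alpha$ gives
$$E[\arctan(y_{t+1}\tan x)\mid y_t]=\frac1\alpha\arctan(\rho y_t\tan\alpha x)=\frac1\alpha\arctan\big(y_t\tan\Psi(x)\big).$$
Iterating yields $E\arctan(y_m\tan x)=\alpha^{-m}\Psi^{\circ m}(x)$. As $x\uparrow\pi/2$, the left side tends to $\frac\pi2(1-2P(y_m<0))$. This proves (4.5).

To identify the Bayes rule, write
$$\alpha\log\frac{1+y_{t+1}}{1-y_{t+1}}=\log\frac{1+\rho y_t}{1-\rho y_t}+\alpha\log\frac{\zeta_+}{\zeta_-}.$$
The last term has density proportional to $1/(\cosh x+\cos\pi\alpha)$ (Lamperti, 1958; Barlow et al., 1989), which is even and decreasing in $|x|$. The transition density $k$ therefore satisfies $k(-y,-y')=k(y,y')$, and $k(y,y')\ge k(y,-y')$ for $y,y'>0$. If $f_t$ is the density of $y_t$, then
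$$f_{t+1}(y')-f_{t+1}(-y')=\int_0^1\big(f_t(y)-f_t(-y)\big)\big(k(y,y')-k(y,-y')\big)\,dy .$$
Starting from $f_1=k(1,\cdot)$, induction gives $f_m(y)\ge f_m(-y)$ for $y>0$. The sign is thus the Bayes rule for one chain, so $e_m^*=e_m$ in the DCBM.

With two independent chains the Bayes error is at most $e_m$. It is at least
$$\frac12\Big(\int\min\{f_m(y),f_m(-y)\}\,dy\Big)^2=2e_m^2.\qquad∎$$
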